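\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{^{\mathrm T}}
\DeclareMathOperator{\tr}{tr}

\title{Global Complexity and Superlinear Convergence of a One-Matrix Variable Metric Method for Strongly Convex Multiobjective Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $m$ twice continuously differentiable objectives on $\R^n$ with Hessians between $\mu I$ and $LI$, where $\mu>0$, and seek a Pareto point that is no worse than a given starting point in any objective. Let $\kappa=L/\mu$, and suppose that the Hessian of each objective varies by at most a factor $\chi$. Thus $\chi=1$ for quadratics, $\chi=\kappa$ is always admissible, and different objectives may have unrelated Hessians. Given $\mu$, $L$ and $\chi$, we construct a gradient-based method that stores one BFGS matrix and solves one quadratic program per iteration, plus $m$ more at each restart. From every starting point it reduces the standard Pareto merit function by a factor $\varepsilon$ within
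$O\big((n+m\chi)\log(2m\kappa)+\chi\log(1/\varepsilon)\big)$
iterations. The iterates converge R-superlinearly, at an explicit rate if the Hessians are Lipschitz continuous. Nothing is assumed about the generated matrices, the step sizes or the multipliers. The method alternates a monotone phase, in which the objectives are rescaled by cumulative weights, with a nonmonotone phase whose iterates remain no worse than the last restart point.

\medskip\noindent\textbf{Keywords} Multiobjective optimization $\cdot$ Variable metric method $\cdot$ BFGS update $\cdot$ Iteration complexity $\cdot$ Superlinear convergence

\noindent\textbf{Mathematics Subject Classification} 90C29 $\cdot$ 90C53 $\cdot$ 90C60
\end{abstract}

\section{Introduction}
We study the problem
\begin{equation}\tag{MOP}\label{MOP}
\min_{x\in\R^n}F(x)=(F_1(x),\dots,F_m(x)),
\end{equation}
with twice continuously differentiable objectives. A descent method takes a point $x_0$ and looks for a Pareto point that is at least as good as $x_0$ in every objective. Minimizing a fixed weighted sum does not accomplish this: for strongly convex objectives its result is independent of $x_0$, and it may be worse than $x_0$ in some objectives.

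The steepest descent method \cite{Mukai,FS} solves only a quadratic program (QP) per iteration, but it is slow on ill-conditioned problems. Newton and quasi-Newton methods \cite{FGS,Povalej,PS} converge superlinearly, at the price of $m$ matrices and a quadratically constrained subproblem. Ansary and Panda \cite{AP} let all objectives share one matrix $B$, so that the subproblem
\[
\min_{d\in\R^n}\ \max_{i=1,\dots,m}\ \nabla F_i(x)\T d+\tfrac12d\T Bd
\]
is again a QP. Chen, Li and Yang \cite{CLY} asked whether such a method can keep the speed of a quasi-Newton method. They updated $B$ by the BFGS formula with aggregated gradient differences. Having shown that a monotone line search can reject unit steps, they searched on an aggregated objective instead. Their local superlinear theorem assumes that the matrices $B_k$ are uniformly bounded, uniformly positive definite and close to the aggregated Hessian. They left the global behavior of that method open.

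Later work has clarified the obstacles. Lapucci and Mansueto \cite{LM} proved R-linear convergence of a limited memory one-matrix method under strong convexity. Chen, Tang and Yang \cite{CTY,CTY2} removed the effect of imbalance by scaling the objectives. Their linear rates depend polynomially on the condition numbers of the individual objectives in the common metric, and no metric need make all of these small (Example~\ref{ex}). The recent superlinear theorem of Chen and Yang \cite[Theorem 3.1]{CY} assumes unit steps and a Dennis--Mor\'e condition. The following question therefore remains: can one matrix, learned from gradients, give a multiobjective method the global guarantees that BFGS has for one objective?

We answer it for strongly convex problems. Let $\kappa$ bound the condition numbers, and let $\chi$ bound the variation of the Hessian of each objective taken separately (Assumption~\ref{A}). Let $u$ be the usual merit function \eqref{merit}. Our method needs these bounds and a strong convexity constant as input. Every iterate $x^{(k)}$ satisfies $F(x^{(k)})\le F(x_0)$, and $u(x^{(k)})\le\varepsilon u(x_0)$ holds after
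\begin{equation}\label{main}
O\big((n+m\chi)\log(2m\kappa)+\chi\log(1/\varepsilon)\big)
\end{equation}
iterations (Theorem~\ref{T3}). The dimension, the number of objectives and the condition number appear only in a start-up term. This term depends neither on $\varepsilon$ nor on $x_0$, however close $x_0$ is to the Pareto set. The convergence is R-superlinear without affine independence or strict complementarity. For Lipschitz Hessians the rate is $(CK_0/k)^{k/16}$ once $k$ exceeds an explicit threshold, where $C$ is an absolute constant and $K_0$ is the start-up term (Theorem~\ref{T4}). The method modifies that of \cite{CLY}, and we make no claim about the unmodified algorithm.

For $m=1$, bounds of this type are due to Jin, Jiang and Mokhtari \cite{JJM}, and local ones to Rodomanov and Nesterov \cite{RN}. For $m>1$ one could apply a general convex solver to $\max_i(F_i(x)-F_i(x_0))$. Cutting plane methods \cite{LSW} need no bound $\chi$, but their oracle bounds contain the product $n\log(1/\varepsilon)$. The gradient-based interior point method of Vladu \cite{Vladu}, which builds on \cite{DH}, also pays a dimension-dependent factor for each digit. We know of no earlier bound of the form \eqref{main} with $m>1$, even for methods with $m$ matrices.

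The main new step is to accumulate the dual solutions of the QPs into weights that never decrease. The weighted Hessians then have nondecreasing upper bounds, and one BFGS matrix can follow them at a total cost given by the growth of a determinant. Meanwhile the weights grow faster than the optimality gap of the weighted sum. The other ingredients are known. We use the damping and the trace and determinant estimates of Powell \cite{Powell76,Powell78}, and the potential of Byrd and Nocedal \cite{BN}. Comparing a gap with a geometric mean of weights is in the spirit of Karmarkar \cite{Karmarkar}, of multiplicative weights \cite{AHK}, and of Nash bargaining between objectives \cite{Navon}. The nonmonotone phase combines the aggregated search of \cite{CLY} with an $\ell_1$ penalty as in \cite{Han}, and plays a role similar to the watchdog technique \cite{watchdog}.

Section 2 fixes the notation and the assumption. Section 3 describes the method. The global complexity is established in Section 4 and the superlinear rate in Section 5. Section 6 concludes.

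\section{Preliminaries}
Inequalities between vectors are componentwise, and $A\preceq B$ means that $B-A$ is positive semidefinite. We write $\|\cdot\|$ for the Euclidean norm, $\|x\|_A^2=x\T Ax$, $\mathbf B[x,r]$ for a closed ball, $JF$ for the Jacobian and $\Delta_m$ for the unit simplex. For $w\in\R^m_+$ put
\[
|w|=\sum_iw_i,\qquad f_w=\sum_iw_iF_i .
\]
The following assumption is in force throughout.

\begin{assumption}\label{A}
There are constants $0<\mu\le L$, $\chi\ge1$ and symmetric matrices $M_1,\dots,M_m$ such that
\[
\mu I\preceq \chi^{-1}M_i\preceq\nabla^2F_i(x)\preceq M_i\preceq LI
\qquad\text{for all }x\in\R^n,\ i=1,\dots,m.
\]
\end{assumption}
We set $\kappa=L/\mu$ and $M(w)=\sum_iw_iM_i$. The method uses $\mu$, $L$ and $\chi$, but not the $M_i$. For one objective this is a Hessian stability condition of the kind used in \cite{KSJ}.

\begin{example}\label{ex}
Any objectives with $\mu I\preceq\nabla^2F_i\preceq LI$ satisfy Assumption~\ref{A} with $M_i=LI$ and $\chi=\kappa$. Often $\chi$ is far smaller. If $F_i(x)=\sum_j\phi_{ij}(a_{ij}\T x)$ with $\chi^{-1}\le\phi_{ij}''\le1$, one can take $M_i=\sum_ja_{ij}a_{ij}\T$ whenever this matrix is nonsingular. Strongly convex quadratics have $\chi=1$.

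In particular, take quadratics with Hessians $M_1=\operatorname{diag}(1,\kappa)$ and $M_2=\operatorname{diag}(\kappa,1)$. Let $\operatorname{cond}$ denote the ratio of the extreme eigenvalues. For every positive definite $B$,
\[
\operatorname{cond}(B^{-1}M_1)\operatorname{cond}(B^{-1}M_2)\ge\operatorname{cond}(M_1^{-1}M_2)=\kappa^2 .
\]
Thus one of the objectives has condition number at least $\kappa$ in any common metric, whereas \eqref{main} is logarithmic in $\kappa$.
\end{example}

\begin{definition}
A point $x$ is \emph{Pareto optimal} for \eqref{MOP} if $F(z)\le F(x)$ implies $F(z)=F(x)$. It is \emph{Pareto critical} if $\nabla f_\lambda(x)=0$ for some $\lambda\in\Delta_m$.
\end{definition}
Accuracy is measured by the merit function \cite{TFY}
\begin{equation}\label{merit}
u(x)=\sup_{z\in\R^n}\ \min_i\ \big(F_i(x)-F_i(z)\big)\ \ge0 .
\end{equation}

\begin{lemma}\label{L1}
Let $x\in\R^n$, $0\ne w\in\R^m_+$ and $\Gamma=f_w(x)-\min f_w$.
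\begin{itemize}
\item[(a)] If $F(z)\le F(x)$, then $u(z)\le u(x)$ and $\|z-x\|^2\le8u(x)/\mu$.
\item[(b)] $|w|\,u(x)\le\Gamma\le\|\nabla f_w(x)\|^2/(2\mu|w|)\le\kappa\Gamma$.
\item[(c)] If $f_w(z)\le f_w(x)$, then $\|z-x\|\le2\|\nabla f_w(x)\|/(\mu|w|)$.
\end{itemize}
\end{lemma}
\begin{proof}
The first inequality in (a) and the first in (b) follow from \eqref{merit}. If $F(z)\le F(x)$, strong convexity gives $F_i((x+z)/2)\le F_i(x)-\mu\|z-x\|^2/8$ for all $i$, which proves (a). The remaining inequalities are standard consequences of $\mu|w|I\preceq\nabla^2f_w\preceq L|w|I$.
\end{proof}
By (b), $u$ vanishes at Pareto critical points. By (a), $u(x)=0$ implies that $x$ is Pareto optimal.

\section{Variable Metric Method with Cumulative Weights for MOPs}
\subsection{The common matrix}
Each iteration starts from a point $x$, a positive definite matrix $B$ and a nonzero combination $g$ of the gradients at $x$. It computes
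\begin{equation}\label{dir}
d=-B^{-1}g,\qquad\rho=d\T Bd=-g\T d,
\end{equation}
and takes the first $\alpha\in\{1,\frac12,\frac14,\dots\}$ that passes a test. The secant pair is formed at the last rejected trial point, or at $x+d$ if there was no rejection. With a weight vector $v>0$ specified below, put
\[
s=\min\{1,2\alpha\}\,d,\qquad y=\nabla f_v(x+s)-\nabla f_v(x),\qquad c=\frac{s\T y}{s\T Bs}>0 .
\]
Following Powell \cite{Powell78}, let $\varphi=1$ if $c\ge\frac15$, and $\varphi=\frac{4}{5(1-c)}$ otherwise. The update is
\begin{equation}\label{bfgs}
\bar y=\varphi y+(1-\varphi)Bs,\qquad
B^+=B-\frac{Bss\T B}{s\T Bs}+\frac{\bar y\bar y\T}{s\T\bar y}.
\end{equation}
We have $\frac45\le\varphi\le1$ and $s\T\bar y=\max\{c,\frac15\}\,s\T Bs$, so $B^+$ is positive definite. Since $Bs$ is a known multiple of $g$, it is enough to store $B^{-1}$. We shall also use the remainder
\begin{equation}\label{rem}
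R(\tau)=f_v(x+\tau d)-f_v(x)-\tau\nabla f_v(x)\T d .
\end{equation}

\subsection{The monotone phase}
The initial weights come from $m$ QPs. These project the negative gradients onto the cone of common nonascent directions, an operation also used in \cite{QR}.

\begin{lemma}\label{L2}
Let $x_0$ be noncritical. For each $i$, let $\nu^i$ minimize $\|\nabla f_\nu(x_0)\|$ subject to $\nu\ge0$ and $\nu_i\ge1$. Put $p_i=-\nabla f_{\nu^i}(x_0)$ and $w^0=\sum_i\nu^i/\|p_i\|$. Then $w^0>0$, and $p=-\nabla f_{w^0}(x_0)$ satisfies
\begin{equation}\label{init}
\|p\|\le m,\qquad w_i^0\,\nabla F_i(x_0)\T p\le-1\quad(i=1,\dots,m).
\end{equation}
\end{lemma}
\begin{proof}
As $x_0$ is noncritical, $\|\nabla f_\nu(x_0)\|$ is at least a positive multiple of $|\nu|$ on $\R^m_+$. Hence $\nu^i$ exists and $p_i\neq0$. The optimality conditions give $\nabla F_j(x_0)\T p_i\le0$ for all $j$, and
\[
\nabla F_i(x_0)\T p_i=\sum_j\nu^i_j\nabla F_j(x_0)\T p_i=-\|p_i\|^2 .
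\]
Since $p=\sum_ip_i/\|p_i\|$, we obtain $\|p\|\le m$ and $\nabla F_i(x_0)\T p\le-\|p_i\|$. Finally, $w_i^0\ge1/\|p_i\|$.
\end{proof}

Throughout the paper,
\[
\eta=\min\Big\{\frac mn,\ \frac1{60\chi}\Big\},\qquad\text{so that}\qquad \frac m\eta=\max\{n,\,60m\chi\}.
\]

\begin{algo}[monotone phase]\label{A1}
The input is a noncritical point $x_0$ and $\delta\in(0,1]$. Take $w^0$ from Lemma~\ref{L2} and $B_0=\mu|w^0|I$. For $k=0,1,\dots$:
\begin{enumerate}
\item If $k\ge1$, compute
\[
G_k=\frac{\|\nabla f_{w^k}(x_k)\|^2}{2\mu|w^k|},\qquad
\omega_i^k=\frac{G_k}{F_i(x_0)-F_i(x_k)} .
\]
If $\kappa|\omega^k|\le\delta|w^k|$, return $(x_k,w^k,\omega^k)$.
\item Let $\lambda^k$ minimize $\|\sum_i\lambda_iw_i^k\nabla F_i(x_k)\|_{B_k^{-1}}^2$ over $\Delta_m$, and put $g_k=\sum_i\lambda_i^kw_i^k\nabla F_i(x_k)$. If $g_k=0$, stop. Otherwise define $d_k,\rho_k$ by \eqref{dir}.
\item Let $\alpha_k$ be the first $\alpha\in\{1,\frac12,\dots\}$ with
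\begin{equation}\label{ls1}
w_i^k\big(F_i(x_k+\alpha d_k)-F_i(x_k)\big)\le-\tfrac12\alpha\rho_k\qquad(i=1,\dots,m).
\end{equation}
Set $x_{k+1}=x_k+\alpha_kd_k$.
\item Obtain $B_{k+1}$ from \eqref{bfgs} with $v=w^k$, and set
$w_i^{k+1}=(1+\eta\alpha_k\lambda_i^k)\,w_i^k$ for all $i$.
\end{enumerate}
\end{algo}
Step 2 is the dual subproblem of \cite{CLY} for the objectives $w_i^kF_i$. Its optimality condition is
\begin{equation}\label{kkt1}
w_i^k\nabla F_i(x_k)\T d_k\le-\rho_k\qquad(i=1,\dots,m).
\end{equation}
Hence the line search is finite, and every iteration strictly decreases every objective. In particular, the denominators in Step 1 are positive. Note that the secant pair uses the cumulative weights $w^k$ and not the current dual solution.

\subsection{The aggregated phase}
Let $(z_0,w,\omega)$ be returned by Algorithm~\ref{A1}. The second phase minimizes
\begin{equation}\label{Psi}
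\Psi(z)=\max_{w\le\nu\le w+\omega}\nu\T\big(F(z)-F(z_0)\big)
=f_w(z)-f_w(z_0)+\sum_i\omega_i\big(F_i(z)-F_i(z_0)\big)_+ ,
\end{equation}
where $t_+=\max\{t,0\}$. The penalty will turn out to be large enough to enforce $F(z)\le F(x_0)$, and small enough to contribute little curvature. Its linearization at $z_k$ is
\[
\ell_k(d)=\max_{w\le\nu\le w+\omega}\nu\T\big(F(z_k)-F(z_0)+JF(z_k)d\big).
\]

\begin{algo}[aggregated phase]\label{A2}
The input is $(z_0,w,\omega)$ and an integer $K$. Reset $B_0=\mu|w|I$. For $k=0,\dots,K-1$:
\begin{enumerate}
\item Let $\nu^k$ minimize $\frac12\|\nabla f_\nu(z_k)\|^2_{B_k^{-1}}-\nu\T(F(z_k)-F(z_0))$ over $w\le\nu\le w+\omega$, and put $g_k=\nabla f_{\nu^k}(z_k)$. If $g_k=0$, stop. Otherwise define $d_k,\rho_k$ by \eqref{dir} and put $\pi_k=\Psi(z_k)-\ell_k(d_k)$.
\item Let $\alpha_k$ be the first $\alpha\in\{1,\frac12,\dots\}$ with
\begin{equation}\label{ls2}
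\Psi(z_k+\alpha d_k)\le\Psi(z_k)-\tfrac14\alpha\pi_k .
\end{equation}
Set $z_{k+1}=z_k+\alpha_kd_k$.
\item Obtain $B_{k+1}$ from \eqref{bfgs} with $v=w+\omega$.
\end{enumerate}
Return $z_K$.
\end{algo}
The optimality condition in Step 1 says that $\nu^k$ attains the maximum defining $\ell_k(d_k)$. Therefore
\begin{equation}\label{kkt2}
\pi_k-\rho_k=\Psi(z_k)-(\nu^k)\T\big(F(z_k)-F(z_0)\big)\ge0 .
\end{equation}
The linearization error of each $F_i$ is nonnegative, and $\ell_k$ is convex with $\ell_k(0)=\Psi(z_k)$. Thus, for $0\le\tau\le1$,
\begin{equation}\label{upper}
\Psi(z_k+\tau d_k)\le\ell_k(\tau d_k)+R_k(\tau)\le\Psi(z_k)-\tau\pi_k+R_k(\tau).
\end{equation}
Since $R_k(\tau)=O(\tau^2)$ and $\pi_k\ge\rho_k>0$, this line search is finite too.

\subsection{The complete method}
Put
\[
K_0=\Big\lceil20\,\frac m\eta\,\log(6m^6\kappa^4)\Big\rceil=O\big((n+m\chi)\log(2m\kappa)\big),\qquad K_r=2^rK_0 .
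\]
\begin{algo}\label{A3}
Set $X_0=x_0$. In cycle $r=0,1,\dots$, stop if $X_r$ is Pareto critical. Otherwise run Algorithm~\ref{A1} from $X_r$ with $\delta=4^{-r}$, then run Algorithm~\ref{A2} with $K=K_r$, and call the result $X_{r+1}$.
\end{algo}
A stop with $g_k=0$ in either phase occurs at a Pareto optimal point and ends the whole method. Each iteration solves one QP in $m$ variables and evaluates at most two Jacobians.

\section{Convergence Analysis}
\subsection{Estimates for the BFGS matrices}
The first lemma applies to both phases. We write $x_k$ for the iterates and $v^k$ for the secant weights.

\begin{lemma}\label{L3}
Consider the first $K\ge1$ iterations of either phase. Let $B_0\preceq A_0\preceq\dots\preceq A_{K-1}$, and suppose that $\nabla^2f_{v^k}\preceq A_k$ on the segment $[x_k,x_k+s_k]$. Put $q_k=g_k\T A_k^{-1}g_k/\rho_k$, and let $N\ge\max\{K,20n\}$. Then
\begin{itemize}
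\item[(a)] $\tr(A_k^{-1}B_{k+1})\le\tr(A_k^{-1}B_k)+\varphi_k(1-q_k)$ and $\det B_{k+1}=\max\{c_k,\frac15\}\det B_k$;
\item[(b)] $\sum_{k<K}q_k\le\frac{21}{16}N$;
\item[(c)] if $A_{K-1}\preceq\beta B_0$ with $n\log\beta\le N/10$, then $\sum_{k<K}\log(1/\alpha_k)\le N\log7$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) We omit the index $k$. The determinant formula is the usual one for \eqref{bfgs}. We have $y=Hs$ for an averaged Hessian $0\preceq H\preceq A$, so $\|y\|_{A^{-1}}^2\le s\T y$. Also $\|Bs\|^2_{A^{-1}}=q\,s\T Bs$, because $Bs$ is a multiple of $g$. The triangle and Cauchy--Schwarz inequalities give
\[
\|\bar y\|_{A^{-1}}^2\le\Big(\varphi\sqrt{s\T y}+(1-\varphi)\sqrt{q\,s\T Bs}\Big)^2\le\big(\varphi+(1-\varphi)q\big)\,s\T\bar y .
\]
Taking the trace of $A^{-1}B^+$ proves (a).

(b) Since the $A_k$ are nondecreasing, $\tr(A_{k+1}^{-1}B_{k+1})\le\tr(A_k^{-1}B_{k+1})$. Summing (a), and using $\tr(A_0^{-1}B_0)\le n$ and $\frac45\le\varphi_k\le1$, we find
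\begin{equation}\label{trace}
\tr(A_{K-1}^{-1}B_K)+\tfrac45\sum_{k<K}q_k\le n+K\le\tfrac{21}{20}N .
\end{equation}

(c) Suppose that $\alpha_k<1$, so that $\tau=2\alpha_k$ was rejected. We claim that $R_k(\tau)>\tau\rho_k/2$. In the first phase, \eqref{ls1} and \eqref{kkt1} show that the linearization error of some $w_i^kF_i$ exceeds $\tau\rho_k/2$, and the other errors are nonnegative. In the second phase the claim follows from \eqref{ls2}--\eqref{upper}. By convexity $R_k(\tau)\le s_k\T y_k$, while $s_k\T B_ks_k=\tau^2\rho_k$. Hence $c_k>1/(4\alpha_k)$.

It follows that $1/\alpha_k\le5\max\{c_k,\frac15\}$ in every iteration, including those with $\alpha_k=1$. By \eqref{trace} and the arithmetic--geometric mean inequality, $\det B_K\le(1+N/n)^n\det A_{K-1}$. Together with (a), this gives
\[
\sum_{k<K}\log\frac1{\alpha_k}\le K\log5+\log\frac{\det B_K}{\det B_0}\le N\log5+n\log\Big(1+\frac Nn\Big)+n\log\beta .
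\]
Since $N\ge20n$, the middle term is at most $N\log(21)/20<0.153N$. Finally, $\log5+0.253<\log7$.
\end{proof}

\subsection{Complexity of the monotone phase}
For Algorithm~\ref{A1} we apply Lemma~\ref{L3} with $A_k=M(w^k)$. These matrices are nondecreasing because the weights are. Put
\[
\Gamma_k=f_{w^k}(x_k)-\min f_{w^k}.
\]
Raising the weights changes this gap at first order in $\eta$. The next lemma shows that the descent step absorbs the first-order change.

\begin{lemma}\label{L4}
$\Gamma_{k+1}\le\big(1+2\eta^2\chi q_k/m\big)\Gamma_k$.
\end{lemma}
\begin{proof}
Write $f=f_{w^k}$, let $\hat x$ minimize $f$, and omit the index on $A,g,q,\rho,\alpha,\lambda$ and $\Gamma$. Summing \eqref{ls1} over $i$ gives
\[
P:=\tfrac12m\alpha\rho\le f(x_k)-f(x_{k+1})\le\Gamma .
\]
Fix any $z$ and put $t=\|z-\hat x\|_A$. Since $\nabla^2f\succeq A/\chi$, we have
\[
f(x_{k+1})-f(z)\le\Gamma-P-\frac{t^2}{2\chi},\qquad\|x_k-\hat x\|_A\le\sqrt{2\chi\Gamma}.
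\]
Put $b=\eta\alpha\sqrt{q\rho}=\eta\alpha\|g\|_{A^{-1}}$. By $F(x_{k+1})\le F(x_k)$ and convexity,
\[
\eta\alpha\sum_i\lambda_iw_i^k\big(F_i(x_{k+1})-F_i(z)\big)\le\eta\alpha\,g\T(x_k-z)\le b\big(\sqrt{2\chi\Gamma}+t\big).
\]
Adding these estimates bounds $f_{w^{k+1}}(x_{k+1})-f_{w^{k+1}}(z)$. Maximizing over $t$, we obtain
\[
\Gamma_{k+1}\le\Gamma-P+b\sqrt{2\chi\Gamma}+\tfrac12\chi b^2 .
\]
With $\gamma=\eta^2\chi\alpha q/m$ we have $\frac12\chi b^2=\gamma P$. Therefore
\[
\Gamma_{k+1}\le\Gamma-P+2\sqrt{\gamma P\Gamma}+\gamma P\le(1+2\gamma)\Gamma,
\]
where we used $2\sqrt{\gamma P\Gamma}\le P+\gamma\Gamma$ and $P\le\Gamma$. Since $\alpha\le1$, the assertion follows.
\end{proof}

\begin{theorem}\label{T1}
Suppose that Assumption~\ref{A} holds. Put $\Lambda=\log(6m^6\kappa^4/\delta)$ and $N=\lceil20(m/\eta)\Lambda\rceil$. Algorithm~\ref{A1} performs at most $N$ iterations, and its line searches halve the step at most $3N$ times in total. If it returns $(x_k,w^k,\omega^k)$, then
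\begin{equation}\label{exit}
u(x_k)\le G_k/|w^k|\le\delta\,u(x_0).
\end{equation}
\end{theorem}
\begin{proof}
On return, $G_k=\omega_i^k(F_i(x_0)-F_i(x_k))$ and $\omega_i^k\le\delta|w^k|$ for every $i$. Choose $i$ with the smallest decrease, which is at most $u(x_0)$. With Lemma~\ref{L1}(b), this proves \eqref{exit}.

Put $W_k=|w^k|$ and $E=\eta N/(22m)$. Since $\eta\le m/n$, we have $N\ge20n\Lambda\ge20n$ and $nE\le N/22$.

\emph{The gap grows slowly.} Lemma~\ref{L1}(b) and \eqref{init} give $\Gamma_0\le m^2/(2\mu W_0)$. By Lemmas~\ref{L3}(b) and~\ref{L4} and $\eta\chi\le1/60$, every index $k\le N$ that is reached satisfies
\begin{equation}\label{gap}
\Gamma_k\le\Gamma_0\exp\Big(\frac{21\eta^2\chi N}{8m}\Big)\le\frac{m^2e^E}{2\mu W_0}.
\end{equation}

\emph{The total weight is bounded until the test succeeds.} By \eqref{init}, $-g_0\T p\ge1$. Thus $\|g_0\|\ge1/m$ and $\rho_0\ge1/(\mu m^2W_0)$. Since $w_i^0\nabla^2F_i\preceq\kappa B_0$, the test \eqref{ls1} at $k=0$ holds whenever $\alpha\le1/\kappa$. Hence $\alpha_0\ge1/(2\kappa)$, and for all $k\ge1$ and all $i$,
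\[
F_i(x_0)-F_i(x_k)\ge\frac{\alpha_0\rho_0}{2W_0}\ge\frac1{4\kappa\mu m^2W_0^2}.
\]
As $G_k\le\kappa\Gamma_k$, \eqref{gap} yields $|\omega^k|\le2m^5\kappa^2e^EW_0$. Consequently, if $k=0$, or if $k\le N$ and the test in Step 1 fails at $k$, then
\begin{equation}\label{W}
W_k/W_0\le Q:=2m^5\kappa^3e^E/\delta .
\end{equation}

\emph{The steps are long on average.} Suppose that $K\le N$ iterations have been performed. By \eqref{W}, $A_{K-1}\preceq\kappa QB_0$. Moreover,
\[
n\log(\kappa Q)\le n(\Lambda+E)\le N/20+N/22<N/10 .
\]
Lemma~\ref{L3}(c) gives $\sum_{k<K}\log(1/\alpha_k)\le N\log7$, so there are at most $3N$ halvings. If $K=N$, the arithmetic--geometric mean inequality also gives $\sum_{k<N}\alpha_k\ge N/7$.

\emph{The test succeeds in time.} Suppose that $N$ iterations are performed and the test fails at $k=N$. We bound $S=\sum_iw_i^N/w_i^0$ from both sides. Since $\lambda^k\in\Delta_m$ and $\eta\alpha_k\le1$,
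\[
\prod_i(1+\eta\alpha_k\lambda_i^k)\ge1+\eta\alpha_k\ge2^{\eta\alpha_k}.
\]
Hence
\begin{equation}\label{Slow}
S\ge m\prod_i\Big(\frac{w_i^N}{w_i^0}\Big)^{1/m}\ge m\,2^{\eta N/(7m)}>m\exp\Big(0.099\,\frac{\eta N}m\Big).
\end{equation}
On the other hand, Lemma~\ref{L1}(c), applied to $w^0$, gives $\|x_N-x_0\|\le2m/(\mu W_0)$. Using Lemma~\ref{L1}(b), \eqref{gap}, \eqref{W} and $e^E\le Q$, we get
\[
\|\nabla f_{w^N}(x_0)\|\le\sqrt{2LW_N\Gamma_N}+LW_N\|x_N-x_0\|
\le m\sqrt{\kappa Qe^E}+2m\kappa Q\le3m\kappa Q .
\]
By \eqref{init},
\[
S\le-\nabla f_{w^N}(x_0)\T p\le3m^2\kappa Q=me^{\Lambda+E}\le m\exp\Big(\Big(\frac1{20}+\frac1{22}\Big)\frac{\eta N}m\Big).
\]
Since $\frac1{20}+\frac1{22}<0.096$, this contradicts \eqref{Slow}.
\end{proof}

\begin{remark}
With $\delta=\varepsilon$, Algorithm~\ref{A1} alone reaches $u(x_k)\le\varepsilon u(x_0)$ in $O((n+m\chi)\log(2m\kappa/\varepsilon))$ iterations, each of which decreases every objective. The second phase separates $n$ and $m$ from $\varepsilon$.
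\end{remark}

\subsection{Complexity of the aggregated phase}
Let $(z_0,w,\omega)$ be returned by Algorithm~\ref{A1} with input $(x_0,\delta)$, and let $G$ be the final value of $G_k$. We may assume $G>0$, since otherwise Algorithm~\ref{A2} stops at $z_0$. Put
\[
W=|w|,\qquad e_k=\Psi(z_k)-\min\Psi,\qquad \mathcal B=\mathbf B\big[z_0,\,9\sqrt{\delta u(x_0)/\mu}\,\big].
\]
The return test of Algorithm~\ref{A1} implies
\begin{equation}\label{small}
\nabla^2f_\omega(x)\preceq M(\omega)\preceq L|\omega|I\preceq\delta\mu WI\qquad\text{for all }x .
\end{equation}

\begin{lemma}\label{L5}
The iterates of Algorithm~\ref{A2} have the following properties.
\begin{itemize}
\item[(a)] $F(z_k)\le F(x_0)$, $u(z_k)\le e_k/W$ and $e_0\le\delta Wu(x_0)$.
\item[(b)] The points $z_k$ and $z_k+s_k$ and the minimizer of $\Psi$ lie in $\mathcal B$.
\item[(c)] If $A$ is positive definite and $\nabla^2f_w\succeq A/\chi'$ on $\mathcal B$, then, with $q_k=g_k\T A^{-1}g_k/\rho_k$,
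\[
e_k\le\pi_k-\rho_k+\tfrac12\chi'q_k\rho_k .
\]
\end{itemize}
\end{lemma}
\begin{proof}
Let $z$ satisfy $\Psi(z)\le0=\Psi(z_0)$. This includes all $z_k$ and the minimizer of $\Psi$.

(a) By \eqref{Psi} and Lemma~\ref{L1}(b),
\[
\omega_i\big(F_i(z)-F_i(z_0)\big)_+\le f_w(z_0)-f_w(z)\le G=\omega_i\big(F_i(x_0)-F_i(z_0)\big).
\]
Thus $F(z)\le F(x_0)$. Decreasing all objectives by $t>0$ decreases $\Psi$ by at least $tW$, so $u(z_k)\le e_k/W$. Also $\Psi\ge f_w-f_w(z_0)\ge-G$, and \eqref{exit} bounds $e_0$.

(b) We have $f_w(z)\le f_w(z_0)$. Lemma~\ref{L1}(c) and \eqref{exit} give
\[
\|z-z_0\|\le\sqrt{8G/(\mu W)}\le3\sqrt{\delta u(x_0)/\mu}.
\]
The point $z_k+s_k$ is either $z_{k+1}$ or $2z_{k+1}-z_k$, so it lies in $\mathcal B$.

(c) Let $z$ minimize $\Psi$. Since $\nu^k\ge w$, we have $\nabla^2f_{\nu^k}\succeq A/\chi'$ on $\mathcal B$. By \eqref{kkt2},
\[
\Psi(z)\ge(\nu^k)\T\big(F(z)-F(z_0)\big)\ge\Psi(z_k)-(\pi_k-\rho_k)+g_k\T(z-z_k)+\frac{\|z-z_k\|_A^2}{2\chi'} .
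\]
The sum of the last two terms is at least $-\chi'q_k\rho_k/2$.
\end{proof}

\begin{theorem}\label{T2}
Suppose that Assumption~\ref{A} holds and $K\ge20n\log(3\kappa)$. Algorithm~\ref{A2} halves the step at most $3K$ times in total. Unless it stops at a Pareto optimal point, it returns $z_K$ with
\[
u(z_K)\le e^{-K/(65\chi)}u(x_0).
\]
\end{theorem}
\begin{proof}
Take $A=M(w+\omega)$. By \eqref{small}, $A\preceq2M(w)$. Hence $\nabla^2f_w\succeq A/(2\chi)$ and $B_0\preceq A\preceq2\kappa B_0$. Lemma~\ref{L3} applies with $A_k=A$, $\beta=2\kappa$ and $N=K$, and it bounds the number of halvings. If all $K$ iterations are performed, it also shows that the geometric mean of the $\alpha_k$ is at least $1/7$ and that the arithmetic mean of the $1+q_k$ is at most $37/16$. Therefore
\[
\sum_{k<K}\frac{\alpha_k}{1+q_k}\ge K\prod_{k<K}\Big(\frac{\alpha_k}{1+q_k}\Big)^{1/K}\ge\frac{16K}{259}.
\]
Lemma~\ref{L5}(c) with $\chi'=2\chi$ gives $e_k\le\chi(1+q_k)\pi_k$. By \eqref{ls2},
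\[
e_{k+1}\le e_k-\tfrac14\alpha_k\pi_k\le e_k\exp\Big(-\frac{\alpha_k}{4\chi(1+q_k)}\Big).
\]
Thus $e_K\le e^{-K/(65\chi)}e_0$, and Lemma~\ref{L5}(a) completes the proof.
\end{proof}

\subsection{Global complexity}
Let $x^{(k)}$ be the current point of Algorithm~\ref{A3} after $k$ iterations, counted over both phases of all cycles. If the method stops, it has found a Pareto optimal $x^*$ with $F(x^*)\le F(x_0)$, and we set $x^{(k)}=x^*$ from then on.

\begin{theorem}\label{T3}
Suppose that Assumption~\ref{A} holds, and let $x_0\in\R^n$ be arbitrary.
\begin{itemize}
\item[(i)] Every iterate $x$ of cycle $r$ satisfies $F(x)\le F(X_r)\le F(x_0)$. The sequence $\{x^{(k)}\}$ converges to a Pareto optimal point $x^*$ with $F(x^*)\le F(x_0)$.
\item[(ii)] For all $k\ge2K_0$,
\[
u(x^{(k)})\le e^{-k/(520\chi)}u(x_0),\qquad\|x^{(k)}-x^*\|^2\le\frac{32}\mu\,e^{-k/(520\chi)}u(x_0).
\]
\item[(iii)] For $\varepsilon\in(0,1)$, the numbers of iterations, QPs and evaluations of $F$ and $JF$ needed to reach $u(x^{(k)})\le\varepsilon u(x_0)$ are all bounded by \eqref{main}, with an absolute constant.
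\end{itemize}
\end{theorem}
\begin{proof}
The inequalities in (i) follow from \eqref{ls1} and Lemma~\ref{L5}(a). Since $K_r\ge20n\log(3\kappa)$, Theorem~\ref{T2} gives
\begin{equation}\label{cycle}
u(X_{r+1})\le e^{-K_r/(65\chi)}u(X_r)
\end{equation}
for every completed cycle. If the method does not stop, Lemma~\ref{L1}(a) shows that $\{X_r\}$ is a Cauchy sequence. Its limit $x^*$ satisfies $F(x^*)\le F(X_r)$ for all $r$, so $u(x^*)=0$.

By Theorem~\ref{T1} with $\delta=4^{-r}$, the monotone phase of cycle $r$ has at most $(1+r)K_0\le K_r$ iterations. Hence a completed cycle $r$ has between $K_r$ and $2K_r$ iterations. Let $k\ge2K_0$, and suppose that the method has not yet stopped. Let $r$ be the last cycle completed within $k$ iterations. Then
\begin{equation}\label{count}
K_r\le k<\sum_{j\le r+1}2K_j<8K_r .
\end{equation}
Both $F(x^{(k)})$ and $F(x^*)$ are at most $F(X_{r+1})$. By Lemma~\ref{L1}(a),
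\begin{equation}\label{transfer}
u(x^{(k)})\le u(X_{r+1}),\qquad\|x^{(k)}-x^*\|^2\le32\,u(X_{r+1})/\mu .
\end{equation}
Now \eqref{cycle} and \eqref{count} give (ii), and with it the convergence in (i).

By Theorems~\ref{T1} and~\ref{T2}, cycle $j$ contains at most $6K_j$ halvings. It also requires $m\le K_j$ QPs for its initial weights. By \eqref{count}, the first $k\ge2K_0$ iterations therefore use $O(k)$ QPs and evaluations. This proves (iii).
\end{proof}

\begin{remark}
For $m=\chi=1$, deterministic gradient-based methods need on the order of $\min\{n,\sqrt\kappa\log(1/\varepsilon)\}$ evaluations in the worst case \cite{NY}. The term $n\log(2m\kappa)$ in \eqref{main} can therefore not be lowered, in general, by more than its logarithmic factor.
\end{remark}

\section{Superlinear Convergence}
When $\delta$ is small, the aggregated phase works in a small ball and the penalty has little curvature. The Hessians of all the functions $f_\nu$ with $w\le\nu\le w+\omega$ are then close to one matrix. For this reason we do not need the multipliers $\nu^k$ to converge.

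\begin{lemma}\label{L6}
In the setting of Section 4.3, put
\[
\xi=\frac1\mu\max_i\max_{x\in\mathcal B}\|\nabla^2F_i(x)-\nabla^2F_i(z_0)\|,\qquad
a=3(\xi+\delta)+\frac{n\log(3\kappa)}K .
\]
If $a\le1/100$ and Algorithm~\ref{A2} returns $z_K$, then $u(z_K)\le(9a)^{K/2}u(x_0)$.
\end{lemma}
\begin{proof}
Put $A=(1+\xi+\delta)\nabla^2f_w(z_0)$, $b=3(\xi+\delta)$ and $\chi'=1+b$. We have $\nabla^2f_w(z_0)\succeq\mu WI$ and $(1+\xi+\delta)/(1-\xi)\le\chi'$. Together with \eqref{small}, this gives
\[
A/\chi'\preceq\nabla^2f_w\preceq\nabla^2f_{w+\omega}\preceq A\quad\text{on }\mathcal B,\qquad B_0\preceq A\preceq2\kappa B_0 .
\]
By Lemma~\ref{L5}(b), Lemmas~\ref{L3}(a) and~\ref{L5}(c) apply with this $A$. Put $t_k=d_k\T Ad_k/\rho_k$. Then $c_k\ge t_k/\chi'$, and the Cauchy--Schwarz inequality gives $q_kt_k\ge1$.

Consider the potential of Byrd and Nocedal,
\[
\psi_k=\tr(A^{-1}B_k)-\log\det(A^{-1}B_k)-n\ge0,
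\]
for which $\psi_0\le n\log(2\kappa)$. By Lemma~\ref{L3}(a), the numbers
\[
D_k=\varphi_k(q_k-1)+\log\max\{c_k,\tfrac15\}+b
\]
satisfy $\sum_{k<K}D_k\le\psi_0+bK\le aK$.

If $c_k<\frac15$, then $q_k\ge1/t_k>5/\chi'>4$. In this case $D_k>\frac{12}5-\log5>2a$. If $c_k\ge\frac15$, then $\varphi_k=1$ and
\begin{equation}\label{D}
D_k\ge q_k-1+\log t_k\ge1/t_k-1+\log t_k\ge0 .
\end{equation}
Thus all $D_k$ are nonnegative, and at least $K/2$ indices satisfy $D_k\le2a$. For those indices \eqref{D} holds.

Fix such an index, and put $\sigma=\log t_k$ and $h(\sigma)=e^\sigma-1-\sigma$. By \eqref{D}, $h(-\sigma)\le2a\le0.02$. The function $h$ is convex, $h(0)=0$ and $h(\pm0.21)>0.02$. Hence $|\sigma|<0.21$ and $t_k<5/4$. Taylor's formula gives $h(\sigma)\le e^{2|\sigma|}h(-\sigma)\le3.1a$. Again by \eqref{D}, $q_k\le1+2a-\sigma\le1.23$. Therefore
\begin{equation}\label{num}
\chi'q_k+t_k-2\le bq_k+2a+h(\sigma)\le6.4a .
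\end{equation}

Let $\tau=\min\{1,2\alpha_k\}$. The segment $[z_k,z_k+\tau d_k]$ lies in $\mathcal B$, so
\[
R_k(\tau)\le\tfrac12\tau^2t_k\rho_k\le\tfrac34\tau\pi_k .
\]
By \eqref{upper}, the step $\tau$ passes the test \eqref{ls2}. It was therefore not rejected, and $\alpha_k=\tau=1$. Now \eqref{upper} gives $e_{k+1}\le e_k-\pi_k+t_k\rho_k/2$. Combining this first with Lemma~\ref{L5}(c), and then with $e_{k+1}\ge0$ and $\pi_k\ge\rho_k$, we obtain
\[
e_{k+1}\le\tfrac12(\chi'q_k+t_k-2)\rho_k,\qquad e_k\ge\tfrac12(2-t_k)\rho_k\ge\tfrac38\rho_k .
\]
By \eqref{num}, $e_{k+1}\le9a\,e_k$. The other iterations do not increase $e_k$, so $e_K\le(9a)^{K/2}e_0$. Lemma~\ref{L5}(a) completes the proof.
\end{proof}

\begin{theorem}\label{T4}
Suppose that Assumption~\ref{A} holds, and let $\{x^{(k)}\}$ and $x^*$ be as in Theorem~\ref{T3}.
\begin{itemize}
\item[(i)] The convergence is R-superlinear: $\|x^{(k)}-x^*\|^{1/k}\to0$ and $u(x^{(k)})^{1/k}\to0$.
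\item[(ii)] Suppose in addition that every $\nabla^2F_i$ is Lipschitz continuous with constant $L_2$, and put $C_0=L_2\sqrt{u(x_0)}/\mu^{3/2}$. Then, for all $k\ge25000K_0+2100\chi\log(1+C_0)$,
\[
\max\Big\{u(x^{(k)}),\ \frac\mu{32}\|x^{(k)}-x^*\|^2\Big\}\le\Big(\frac{2300K_0}k\Big)^{k/16}u(x_0).
\]
\end{itemize}
\end{theorem}
\begin{proof}
We may assume that the method has not stopped by iteration $k$. Let $r$ be as in \eqref{count}, and let $\xi_r,a_r$ be the quantities of Lemma~\ref{L6} in cycle $r$. If $a_r\le1/100$, then that lemma and $K_r>k/8$ give
\begin{equation}\label{sl}
u(X_{r+1})\le(9a_r)^{K_r/2}u(X_r)\le(9a_r)^{k/16}u(x_0).
\end{equation}

(i) The ball of cycle $r$ has radius $9\cdot2^{-r}\sqrt{u(X_r)/\mu}$, which tends to zero. Its center lies in the compact set $\{x:F(x)\le F(x_0)\}$. The Hessians are uniformly continuous on a neighborhood of this set, so $\xi_r\to0$. Hence $a_r\to0$, and (i) follows from \eqref{sl} and \eqref{transfer}.

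(ii) By \eqref{count}, $K_r\ge3100K_0$ and $K_r\ge260\chi\log(1+C_0)$. In particular $r\ge1$. Applying \eqref{cycle} to cycle $r-1$ gives
\[
\xi_r\le9\cdot2^{-r}C_0\sqrt{u(X_r)/u(x_0)}\le9\cdot2^{-r}C_0\,e^{-K_r/(260\chi)}\le9\cdot2^{-r}.
\]
Since $4^{-r}\le2^{-r}$ and $n\log(3\kappa)\le K_0/20$, we have $a_r\le31\cdot2^{-r}=31K_0/K_r\le1/100$. Thus $9a_r\le2300K_0/k$, and (ii) follows from \eqref{sl} and \eqref{transfer}.
\end{proof}

\section{Conclusions}
Under Assumption~\ref{A}, and with the bounds $\mu$, $L$ and $\chi$ as input, one BFGS matrix and QP subproblems suffice to improve any starting point to a Pareto optimum with guarantees of the kind known for scalar BFGS. The method has three main features.
\begin{enumerate}
\item The condition number, including any mismatch or imbalance between the objectives, enters the complexity only through a logarithm when $\chi$ is fixed. The dimension and the number of objectives enter only a start-up term that is independent of the accuracy and of the starting point.
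\item Superlinear convergence is proved without hypotheses on the matrices, the steps or the multipliers.
\item No iterate is worse than the starting point in any objective. The restart points and the iterates within each monotone phase decrease monotonically, while those of the aggregated phase need not.
\end{enumerate}
The results do not cover nonconvex or merely convex objectives. When $\chi$ is comparable to $\kappa$, the bound \eqref{main} gives no global advantage over steepest descent. The constants have not been optimized, and we report no numerical experiments. It remains open whether \eqref{main} can be attained without knowledge of $\chi$, and whether the factor $m\chi$ in the start-up term is necessary.

\end{document}
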